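\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\Step}{\mathrm{Step}}

\title{A Greedy Randomised Subspace Gauss-Newton Method\\ with Fourth-Root Dimension Dependence in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe a greedy variant, GR-SGN, of the Randomised Subspace Gauss-Newton method of Cartis, Fowkes and Shao for nonlinear least-squares in $d$ variables. Their method needs $\mathcal O(d\epsilon^{-2})$ Jacobian actions to bring the Euclidean norm of the gradient below $\epsilon$. Under the same smoothness assumption and at the same order of cost, GR-SGN finds, with high probability, a point where in addition every partial derivative is $\mathcal O(\epsilon\,d^{-3/8}\log^3d)$. For a tolerance $\epsilon$ in the maximum norm, the cost therefore falls from $d\epsilon^{-2}$ to $d^{1/4}\epsilon^{-2}$, up to logarithms. No sparsity, low rank or small Hessian trace is assumed. A lower bound for all randomised algorithms shows that the exponent $1/4$ cannot be reduced.
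\end{abstract}

\section{Introduction}
Consider the nonlinear least-squares problem
\begin{equation}\label{NLS}
\min_{x\in\R^d} f(x)=\tfrac12\|r(x)\|^2,
\end{equation}
where $r:\R^d\to\R^n$ has Jacobian $J(x)$, so that $\nabla f(x)=J(x)^Tr(x)$. Norms without a subscript are Euclidean, and $f^*=\inf f$. The problem is accessed through evaluations of $r$ and \emph{Jacobian actions} $v\mapsto J(x)v$.

The Randomised Subspace Gauss-Newton (R-SGN) method of \citet{cfs-a} draws a sketching matrix $S_k\in\R^{l\times d}$, forms $J(x_k)S_k^T$ from $l$ actions, and takes a trust-region step in the row space of $S_k$. Their main theorem gives $\|\nabla f(x_k)\|\le\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations, with exponentially small failure probability. The constant is proportional to the bound on $\|S_k\|^2$, which is of order $d/l$ for Gaussian sketches. The iteration bound then reads
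\begin{equation}\label{old}
N=\mathcal O\Big(\frac dl\cdot\frac{L(f(x_0)-f^*)}{\epsilon^2}\Big),
\end{equation}
where $L$ is a smoothness constant. This result allows a single partial derivative to be as large as $\epsilon$.

We show that the budget \eqref{old} supports the stronger conclusion
\[
\|\nabla f(y)\|\le\epsilon\quad\text{and}\quad\|\nabla f(y)\|_\infty=\mathcal O\big(\epsilon\log^3d/\sqrt l\,\big)
\]
for sketch sizes up to $l=d^{3/4}$. For termination in the maximum norm, a common choice in least-squares software, this saves a factor $d^{3/4}$ up to logarithms.

\section{Related Work and Motivation}
Proofs and extensions of \eqref{old} are given by \citet{cfs-b}. Later work treats variable sketch sizes \citep{bmm} and derivative-free models \citep{cr23,cr26,css}. The best general cost remains of order $d\epsilon^{-2}$, as for random directional search \citep{ns}. In the Euclidean norm, \citet{xy} prove that this order is optimal in high dimension for methods using function values. Smaller costs are known under extra structure, such as sparse gradients \citep{wang} or a small curvature trace \citep{ptj}.

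The closest work in the maximum-norm geometry is that of \citet{ssa}. Using mirror descent and variance reduction, they obtain a rate of order $\epsilon^{-3}$, logarithmic in $d$, for a related stationarity measure. The benchmark for the maximum norm is thus $\min\{d\epsilon^{-2},\epsilon^{-3}\}$. Up to logarithms, we replace it by $\min\{d^{1/4}\epsilon^{-2},\epsilon^{-3}\}$, and we prove a matching lower bound for $d\ge\epsilon^{-4}$. We claim no novelty for the $\epsilon^{-3}$ upper bound.

Several of our ingredients are standard. Large entries of a vector can be located from a sketch \citep{ccf}, an idea applied to gradients by \citet{ivkin}. We step along the largest entry, as in the Gauss--Southwell rule \citep{nutini}. We estimate gradients recursively from differences \citep{fang}, arranged on a binary tree \citep{asi}. In our analysis these ingredients suffice for $l\le d^{2/3}$, which corresponds to a cost $d^{1/3}\epsilon^{-2}$.

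The obstacle to going further is that $\nu$ coordinate steps may change the gradient by an amount proportional to $\nu$. Sketching that change costs $\nu^2$, while the objective decreases only in proportion to $\nu$. Our remedy is to perform a block of steps, shift the current point along the resulting change in the gradient, perform a second block, and undo the shift. If both blocks move the gradient in the same direction, the shift and its removal yield an extra decrease that pays for the larger sketch. The temporary shift is reminiscent of sharpness-aware minimisation \citep{foret}, and the control of the cross term of approachability \citep{blackwell}. A sketched shift is mostly noise, and we control its effect with the Gaussian transportation inequality \citep{talagrand,bg}.

\section{The GR-SGN Algorithm}
Let $R=\|r(x_0)\|>0$, and let $L\ge L_r^2+2RL_J$ be known, where $L_r$ and $L_J$ are Lipschitz constants of $r$ and $J$. Dividing $r$ by $\sqrt L$ and the tolerance by $L$, we take $L=1$ in the algorithm and its analysis.

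Trial points may have large residuals, so we work with the Huber modification
\[
F(x)=\begin{cases}f(x),&\|r(x)\|\le2R,\\ 2R\|r(x)\|-2R^2,&\text{otherwise.}\end{cases}
\]
Then $\nabla F=J^T\Pi(r)$, where $\Pi$ projects onto the ball of radius $2R$. Hence $\nabla F$ is $1$-Lipschitz, and each product $\ip{s}{\nabla F(x)}$ costs one Jacobian action. Also $F\ge f^*\ge0$, so that $\|\nabla F\|^2\le2F$. Wherever $F\le4f(x_0)$, we have $F=f$ and $\nabla F=\nabla f$.

Given $l$, $\epsilon$ and a large absolute constant $A$, set
\begin{equation}\label{par}
\begin{gathered}
q=\lceil\log_2d\rceil,\qquad V=\frac{l\epsilon^2}{d},\qquad \tau^2=\frac{A^3q^3\epsilon^2}{l},\qquad h=20q^{3/2}\tau,\\
\eta=\frac{l}{A^2q^2d},\qquad\eta_j=\Big(2-\frac jq\Big)\eta .
\end{gathered}
\end{equation}
Let $b\ge0$ be the least integer with $2^bh^2\ge4V$, and let $a=\min\{b,\lfloor\log_2(d/l)\rfloor\}$.

Sketches are used in two ways. The first is a step along the Cauchy direction of the reduced Gauss-Newton model,
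\[
\Step(z)=z-\frac{l}{4d}S^TS\nabla F(z),
\]
where $S\in\R^{l\times d}$ has fresh independent $N(0,1/l)$ entries.

The second, $\Probe(w)$, estimates a vector $w$ that is a gradient of $F$ or a difference of two gradients. It draws independent rows $s_1,s_2,\ldots\sim N(0,I_d)$ and computes $\zeta_i=\ip{s_i}{w}$. It stops at the first $m\ge64q$ for which $\zeta=(\zeta_1,\dots,\zeta_m)$ satisfies $\|\zeta\|\le\tau m$, and returns
\[
\Probe(w)=\frac{\tau}{\|\zeta\|}\sum_{i=1}^m\zeta_is_i\qquad(\text{or }\tau s_1\text{ if }\zeta=0).
\]

The recursive routine $\Sweep(j,z)$ in Algorithm~\ref{alg:sweep} returns a sum of at most $2^j$ coordinate steps. Within one outer iteration, its calls at level $j=0$ are called leaves and are numbered $t=0,1,\dots$ in order. For $t>0$, we write $t'$ for $t$ with its lowest nonzero binary digit set to zero.

\begin{algorithm}[ht]
\caption{$\Sweep(j,z)$}\label{alg:sweep}
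\begin{algorithmic}
\IF{$j=0$, this being leaf $t$,}
\STATE Set $y_t=z$.
\STATE Set $v_0=\Probe(\nabla F(y_0))$ if $t=0$, and $v_t=v_{t'}+\Probe(\nabla F(y_t)-\nabla F(y_{t'}))$ otherwise.
\STATE If $\|v_t\|_\infty\le2h$, \textbf{report} $y_t$ and halt the sweep.
\STATE Otherwise return $-h\operatorname{sign}(v_{t,i})e_i$, where $i$ maximises $|v_{t,i}|$.
\ELSE
\STATE Set $p_1=0$ if $j\le a$, and draw $p_1\sim N(0,\eta_j^2\tau^2I_d)$ otherwise.
\STATE $u_1=\Sweep(j-1,z+p_1)$.
\STATE Set $p_2=0$ if $j\le a$, and $p_2=\eta_j\Probe(\nabla F(z+u_1)-\nabla F(z))$ otherwise.
\STATE $u_2=\Sweep(j-1,z+u_1+p_2)$.
\STATE Return $u_1+u_2$.
\ENDIF
\end{algorithmic}
\end{algorithm}

The sweep also halts if its probes request more than $l$ rows in total. On halting, each call in progress returns the sum of the coordinate steps made within it so far. The shifts $p_1,p_2$ are never part of a returned vector.

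\begin{algorithm}[ht]
\caption{Greedy R-SGN (GR-SGN)}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0\in\R^d$, sketch size $l$, tolerance $\epsilon$.
\FOR{$k=0$ {\bfseries to} $N-1$}
\STATE $u=\Sweep(b,x_k)$.
\STATE Let $x_{k+1}$ minimise $F$ among $x_k$, $x_k+u$, $\Step(x_k)$ and $\Step(x_k+u)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration of Algorithm~\ref{alg:main} uses at most $4l$ Jacobian actions and, for the sketch sizes below, at most $l$ residual evaluations. The analysis allows further candidates for $x_{k+1}$, in particular the trust-region Gauss-Newton points computed from the same sketches.

\section{A global rate of convergence for GR-SGN}
Our only assumption on \eqref{NLS} is the smoothness condition of \citet{cfs-a}.

\begin{assumption}\label{A1}
The map $r$ is $C^1$ and $L_r$-Lipschitz on $\R^d$, and $J$ is $L_J$-Lipschitz in the operator norm.
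\end{assumption}

\begin{theorem}\label{thm:main}
There are absolute constants $A,C_0,d_0$ with the following property. Let Assumption~\ref{A1} hold, and let
\[
d\ge d_0,\qquad q^2\le l\le d^{3/4},\qquad 0<\epsilon^2\le\frac{d}{lq^2}Lf(x_0).
\]
Let $N$ be a positive integer with
\[
N\ge200\,\frac dl\cdot\frac{L(f(x_0)-f^*)}{\epsilon^2}.
\]
Then, with probability at least $1-e^{-N}$, some point $y$ reported in the first $N$ iterations of GR-SGN satisfies
\begin{equation}\label{goal}
\|\nabla f(y)\|\le\epsilon\qquad\text{and}\qquad\|\nabla f(y)\|_\infty\le\frac{C_0q^3}{\sqrt l}\,\epsilon .
\end{equation}
\end{theorem}

The iteration count has exactly the order \eqref{old}, with no logarithmic loss. The upper limit on $\epsilon$ admits every $\epsilon\le\|\nabla f(x_0)\|$. For $d<d_0$, the second inequality in \eqref{goal} follows from the first after enlarging $C_0$.

\begin{corollary}\label{cor}
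Let Assumption~\ref{A1} hold, $d\ge d_0$, and $T=Lf(x_0)/\epsilon_\infty^2\ge1$. With probability at least $0.99$, a point with $\|\nabla f(y)\|_\infty\le\epsilon_\infty$ can be reached using
\[
\mathcal O\big(T\min\{d^{1/4},T^{1/2}\}\log^6d\big)
\]
Jacobian actions and residual evaluations.
\end{corollary}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $0<\epsilon_\infty\le\epsilon_0$ and $d\ge\epsilon_\infty^{-4}$. For every randomised algorithm using exact residual evaluations and Jacobian actions, there is a problem with $n=1$, $f(x_0)=2$ and $L_r,L_J\le C$ on which, with probability at least $0.9$, the first $c\epsilon_\infty^{-3}$ queries are all made at points where $\|\nabla f\|_\infty>\epsilon_\infty$.
\end{theorem}

An output point can be counted as one more query. Taking $d=\lceil\epsilon_\infty^{-4}\rceil$ shows that no bound $\mathcal O(d^\theta\epsilon_\infty^{-2})$ with $\theta<1/4$ holds for all $d$ and $\epsilon_\infty$.

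In the rest of this section, $C$ denotes absolute constants that do not depend on $A$. We choose $A$ sufficiently large first, and then $d_0$.

\subsection{Properties of the random sketches}
We use the standard bound $\mathbb P(|\chi_m-\sqrt m|>s)\le2e^{-s^2/2}$, where $\chi_m$ is the norm of a standard Gaussian vector in $\R^m$.

\begin{lemma}\label{lem:step}
For fix$ed $z$, with probability at least $1-d^{-2}$,
\[
F(\Step(z))\le F(z)-\frac{l}{16d}\|\nabla F(z)\|^2.
\]
\end{lemma}
\begin{proof}
Let $g=\nabla F(z)\ne0$ and $\chi=\|Sg\|/\|g\|$. Then $S^TSg=\chi^2g+\chi\|g\|\xi_\perp/\sqrt l$, where $\xi_\perp$ is standard Gaussian in $g^\perp$. Since $l\ge q^2$, with the stated probability we have $\chi^2\in[1/2,2]$ and $\|\xi_\perp\|^2\le2d$. Then $\|S^TSg\|^2\le4\chi^2\|g\|^2d/l$, and the descent lemma gives a decrease of at least $l\chi^2\|g\|^2/(8d)$.
\end{proof}

\begin{lemma}\label{lem:probe}
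For fixed $w$ we can write $\Probe(w)=w+\tau\xi+e$, with $\xi\sim N(0,I_d)$, so that the following hold with probability at least $1-d^{-2}$.
\begin{enumerate}
\item[(i)] If the probe requests an $m$-th row, with $m\le d^2$, then $m\le65q+4\|w\|^2/\tau^2$.
\item[(ii)] If it stops within $d^2$ rows, then $\|\xi\|\le2\sqrt d$, $\|e\|\le16\sqrt q\,\tau$ and $\|\Probe(w)-w\|_\infty\le20\sqrt q\,\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w=0$ take $\xi=s_1$ and $e=0$. Otherwise put $\hat w=w/\|w\|$, $\omega=\|w\|/\tau$, $s=4\sqrt q$ and $\chi_m=\|(\zeta_1,\dots,\zeta_m)\|/\|w\|$. The probe stops at the first $m\ge4s^2$ with $\omega\chi_m\le m$.

The components of the rows orthogonal to $w$ are independent of all the $\zeta_i$. So the output is $\tau\chi_m\hat w+\tau\xi_\perp$, with $\xi_\perp$ standard Gaussian in $w^\perp$. With an independent $\gamma\sim N(0,1)$, set $\xi=\xi_\perp+\gamma\hat w$ and $e=\tau(\chi_m-\omega-\gamma)\hat w$. With the stated probability, $|\gamma|\le s$, $\|\xi\|_\infty\le s$, $\|\xi\|\le2\sqrt d$, and $|\chi_i-\sqrt i|\le s$ for all $i\le d^2$.

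If a row $m>4s^2$ is requested, then
\[
\omega>(m-1)/\chi_{m-1}\ge\sqrt{m-1}-s\ge\tfrac12\sqrt{m-1}.
\]
This proves (i), and also gives $\omega\ge\chi_m-3s$. The latter holds for $m=4s^2$ too, since then $\chi_m\le3s$. At the stopping time, $\omega\le m/(\sqrt m-s)\le\sqrt m+2s\le\chi_m+3s$. Hence $\|e\|\le4s\tau$, and (ii) follows.
\end{proof}

The steps taken after a shift depend on the noise in that shift. The next lemma bounds how much of their decrease can be lost when the noise is averaged out.

\begin{lemma}\label{lem:noise}
Let $H:\R^d\to\R$ have a $1$-Lipschitz gradient, and put $H_u(z)=H(z+u)-H(z)$. Fix $z$, a finite set $U\subset\R^d$, $\sigma>0$ and $\kappa\in(0,1/4]$. For $\xi\sim N(0,I_d)$, with probability at least $1-d^{-2}$, every $u\in U$ satisfies
\[
\E\big[H_u(z+\sigma\xi)\big]\le H_u(z+\sigma\xi)+\kappa\|\nabla H_u(z+\sigma\xi)\|^2+\frac{\sigma^2}{\kappa}(\ln|U|+2q).
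\]
\end{lemma}
\begin{proof}
We use the dual form of Talagrand's inequality \citep{talagrand,bg}: for Lipschitz $\varphi:\R^d\to\R$,
\[
\E e^{Q\varphi(\xi)}\le e^{\E\varphi(\xi)},\qquad\text{where }Q\varphi(\xi)=\inf_y\big\{\varphi(\xi+y)+\tfrac12\|y\|^2\big\}.
\]
Take $\varphi(\xi)=-\kappa\sigma^{-2}H_u(z+\sigma\xi)$. This function is Lipschitz, and its gradient is Lipschitz with constant $2\kappa\le1/2$. Therefore $Q\varphi\ge\varphi-\|\nabla\varphi\|^2$. By Markov's inequality, $\varphi-\|\nabla\varphi\|^2-\E\varphi\le\ln|U|+2q$ except with probability $e^{-2q}/|U|$. Multiply by $\sigma^2/\kappa$ and take a union bound over $U$.
\end{proof}

\subsection{Proof of the upper bounds}
Put $\rho=\eta\tau\sqrt d$. From \eqref{par} and $l^4\le d^3$ we obtain
\begin{equation}\label{facts}
\begin{aligned}
&q\rho^2=V/A,\qquad 2^a\le d/l,\\
&2^bh^2\le8V\quad\text{and}\quad2^b\le\frac{l^2}{50q^6d}&&\text{if }b\ge1,\\
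&2^{b-a}\le\frac{l^3}{q^6d^2}\le\frac{d}{q^6l}&&\text{if }b>a.
\end{aligned}
\end{equation}
In particular $2^b\le\sqrt d$, $b+1\le q$, and $\eta\le\eta_j\le2\eta$ at every level.

Let $F_a=F$ and, for $j>a$, let $F_j(z)=\E F_{j-1}(z+\eta_j\tau\xi)$. Each $F_j$ has a $1$-Lipschitz gradient. The total smoothing noise is centred and has mean squared norm at most $4q\rho^2$, so
\begin{equation}\label{smooth}
|F_j-F|\le2q\rho^2,\qquad\|\nabla F_j-\nabla F\|\le2\sqrt q\,\rho .
\end{equation}
Write $D_j(z,u)=F_j(z+u)-F_j(z)$ and $G(z,u)=\nabla F(z+u)-\nabla F(z)$. For all $j\ge a$,
\begin{equation}\label{close}
\|\nabla_zD_j(z,u)-G(z',u)\|\le2\|z-z'\|+4\sqrt q\,\rho .
\end{equation}

In a call $\Sweep(j,z)$ with $j>a$, write $p_1=\eta_j\tau\xi_1$. By Lemma~\ref{lem:probe}, write $p_2=\eta_j(w+\tau\xi_2+e)$, where $w=G(z,u_1)$. Both $u_1$ and $u_2$ lie in the fixed set $U_j$ of sums of $2^{j-1}$ vectors from $\{0,\pm he_1,\dots,\pm he_d\}$, and $\ln|U_j|\le2^jq$. Set $\kappa=\eta/(Aq)$.

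\begin{definition}
An iteration is \emph{true} if the conclusions of Lemmas~\ref{lem:step} and~\ref{lem:probe} hold for all its uses of $\Step$ and $\Probe$, and if, in each call at a level $j>a$:
\begin{itemize}
\item $\|\xi_1\|\le2\sqrt d$;
\item the conclusion of Lemma~\ref{lem:noise}, with $H=F_{j-1}$, $U=U_j$ and $\sigma=\eta_j\tau$, holds for the centre $z$ with noise $\xi_1$, and also for the centre $z+u_1+\eta_jw$ with noise $\xi_2$ if that probe is started.
\end{itemize}
\end{definition}

Each centre and each probed vector is determined before the corresponding randomness is drawn. There are at most $7\cdot2^b\le7\sqrt d$ events, each failing with conditional probability at most $d^{-2}$. So, given the past, an iteration is true with probability at least $1-1/d$.

The vector $v_t$ is a sum of at most $b+1\le q$ probes whose arguments telescope to $\nabla F(y_t)$. On a true iteration, $\|v_t-\nabla F(y_t)\|_\infty\le h$. Consequently
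\begin{equation}\label{leaf}
\begin{gathered}
\text{a reported point has }\|\nabla F(y_t)\|_\infty\le3h,\\
\text{a coordinate step from $y_t$ decreases $F$ by at least }h^2/2.
\end{gathered}
\end{equation}

Let $\mathcal E$ be the sum of $\|G(z,u)\|^2$ over all calls at levels $a,\dots,b-1$, where $z$ is the input and $u$ the output of the call. The next lemma is the main estimate. It shows that changes in the gradient are paid for by decrease in $F$.

\begin{lemma}\label{lem:key}
Suppose that on a true iteration $u=\Sweep(b,x)$ makes $\nu$ coordinate steps. Then
\[
F(x+u)\le F(x)-\frac{\nu h^2}{4}-\frac{\eta}{4q}\mathcal E+\frac{CV}{A}.
\]
\end{lemma}
\begin{proof}
To a call at level $j\ge a$ with input $z$ and output $u$, assign
\[
\Psi=D_j(z,u)+\tfrac12\eta_j\|G(z,u)\|^2.
\]
A call at level $a$ makes some number $\nu'\le2^a$ of consecutive coordinate steps, with no shifts. By \eqref{leaf} and $\eta2^a\le1/4$,
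\begin{equation}\label{base}
\Psi\le-\nu'h^2/2+\eta(\nu'h)^2\le-\nu'h^2/4 .
\end{equation}

Now take $j>a$ and put $z_1=z+u_1$. Denote the quantities of the two sub-calls by
\[
d_1=D_{j-1}(z+p_1,u_1),\quad g_1=G(z+p_1,u_1),\quad d_2=D_{j-1}(z_1+p_2,u_2),\quad g_2=G(z_1+p_2,u_2),
\]
and their values of $\Psi$ by $\Psi_1,\Psi_2$. If the second sub-call is never started, then $u_2$, $d_2$, $g_2$ and $\Psi_2$ are zero, and the estimates for it below are not needed.

Let $\Gamma=\|g_1\|^2+\|g_2\|^2$ and $\beta=\eta\|g_1\|+\sqrt q\,\rho$. Then
\begin{equation}\label{shifts}
\|p_1\|\le4\rho,\qquad\|w-g_1\|\le8\rho,\qquad\|p_2\|+\eta_j\|w\|+\eta_j\|e\|\le C(\eta\|g_1\|+\rho).
\end{equation}
By \eqref{close}, $\nabla_zD_{j-1}(z+p_1,u_1)$ is within $C\beta$ of $g_1$. Likewise, for each $i\ge a$, $\nabla_zD_i(\cdot,u_2)$ is within $C\beta$ of $g_2$ at all points used below.

The last term in Lemma~\ref{lem:noise} is at most $CAq^2\eta2^j\tau^2$. Applying that lemma at the two centres gives
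\begin{align*}
D_j(z,u_1)&\le d_1+C\kappa(\Gamma+\beta^2)+CAq^2\eta2^j\tau^2,\\
D_j(z_1+\eta_jw,u_2)&\le D_{j-1}(z_1+p_2-\eta_je,u_2)+C\kappa(\Gamma+\beta^2)+CAq^2\eta2^j\tau^2.
\end{align*}
Integrating $\nabla_zD_{j-1}$ along $\eta_je$, and $\nabla_zD_j$ along $\eta_jw$, gives
\begin{align*}
D_{j-1}(z_1+p_2-\eta_je,u_2)&\le d_2+C\eta\sqrt q\,\tau(\sqrt\Gamma+\beta),\\
D_j(z_1,u_2)&\le D_j(z_1+\eta_jw,u_2)-\eta_j\ip{g_1}{g_2}+C\eta\beta(\sqrt\Gamma+\beta).
\end{align*}
Finally, $G(z,u)=w+G(z_1,u_2)$ is within $C\beta$ of $g_1+g_2$, so
\[
\tfrac12\eta_j\|G(z,u)\|^2\le\tfrac12\eta_j\Gamma+\eta_j\ip{g_1}{g_2}+C\eta\beta(\sqrt\Gamma+\beta).
\]
Add these five inequalities, using $D_j(z,u)=D_j(z,u_1)+D_j(z_1,u_2)$. The two terms in $\ip{g_1}{g_2}$ cancel. Young's inequality gives
\[
(\beta+\sqrt q\,\tau)(\sqrt\Gamma+\beta)\le\frac{\Gamma}{Aq}+CAq(\beta^2+q\tau^2).
\]
Since $\beta^2\le2\eta^2\Gamma+2q\rho^2$ and $Aq\eta\le1$, we arrive at
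\[
\Psi\le d_1+d_2+\Big(\frac{\eta_j}{2}+\frac{C\eta}{Aq}\Big)\Gamma+CAq^2\eta(\rho^2+2^j\tau^2).
\]
Now $\eta_{j-1}-\eta_j=\eta/q$. For $A\ge4C$ it follows that
\begin{equation}\label{rec}
\Psi\le\Psi_1+\Psi_2-\frac{\eta}{4q}\Gamma+CAq^2\eta(\rho^2+2^j\tau^2).
\end{equation}

Sum \eqref{rec} over all calls above level $a$, and use \eqref{base}. There are at most $2^{b-j}$ calls at level $j$. By \eqref{par} and \eqref{facts}, the error terms total at most
\[
CAq^2\eta\big(2^{b-a}\rho^2+q2^b\tau^2\big)\le C\rho^2+CA\eta V\le CV/A.
\]
For the top call, \eqref{smooth} gives $F(x+u)-F(x)\le\Psi+4V/A$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
Suppose that on a true iteration $\|\nabla F(x_k)\|\le\epsilon$ and $\mathcal E\le4qV/\eta$. Then the probes request at most $l$ rows in total.
\end{lemma}
\begin{proof}
We bound $\sum\|w\|^2$ over the at most $2^{b+1}$ probed vectors $w$. The first has norm at most $\epsilon+4q\rho\le C\epsilon$.

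Each leaf $t>0$ is the first leaf of the second sub-call of a unique call, and $t'$ is the first leaf of that call. If the call has level $j\le a$, then $y_t-y_{t'}=u_1$, so $\|w\|\le2^{j-1}h$. These probes contribute at most
\[
\sum_{j=1}^a2^{b-j}4^{j-1}h^2\le2^{a+b}h^2,
\]
and this is at most $8\epsilon^2$ whenever there are any.

If the call has level $j>a$, then $y_{t'}$ is within $4q\rho$ of $z$, and $y_t$ is within $4q\rho$ of $z+u_1+p_2$. By \eqref{shifts}, both this probe and the probe defining $p_2$ have $\|w\|\le C(\|g_1\|+q\rho)$. By \eqref{facts}, all such probes contribute at most $C\mathcal E+C2^{b-a}q^2\rho^2\le C(\mathcal E+\epsilon^2)$.

As $4qV/\eta=4A^2q^3\epsilon^2$, Lemma~\ref{lem:probe}(i) bounds the number of rows by
\[
130q2^b+CA^2q^3\epsilon^2/\tau^2\le130q\max\{1,l/q^6\}+Cl/A\le l.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0=60A^{3/2}$, so that $3h=C_0q^3\epsilon/\sqrt l$. We claim that a true iteration either reports a point satisfying \eqref{goal}, or achieves $F(x_{k+1})\le F(x_k)-V/100$.

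If $\|\nabla F(x_k)\|>\epsilon$, this decrease follows from Lemma~\ref{lem:step}. If $\mathcal E>4qV/\eta$ or $\nu=2^b$, it follows from Lemma~\ref{lem:key}. In the remaining case, Lemma~\ref{lem:cost} shows that the sweep halted by reporting a point $y$.

The vector $p=y-(x_k+u)$ is the sum of the at most $q$ shifts in force at that moment. By \eqref{shifts},
\[
\|p\|^2\le Cq^2(\eta^2\mathcal E+\rho^2)\le CqV\le\min\{\epsilon^2/4,\ f(x_0)\}.
\]
The last step uses $l\le d^{3/4}$, $V\le f(x_0)/q^2$ and $d\ge d_0$.

If $\|\nabla F(y)\|>\epsilon$, then $\|\nabla F(x_k+u)\|\ge\epsilon/2$. Lemmas~\ref{lem:step} and~\ref{lem:key} then give a decrease of at least $V/64-CV/A\ge V/100$.

Otherwise $\|\nabla F(y)\|\le\epsilon$. The descent lemma, the bound $\|\nabla F\|^2\le2F$ and Lemma~\ref{lem:key} give
\[
F(y)\le2F(x_k+u)+\|p\|^2\le3f(x_0)+CV/A\le4f(x_0).
\]
Hence $\nabla F(y)=\nabla f(y)$, and \eqref{leaf} yields \eqref{goal}. This proves the claim.

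The values $F(x_k)$ are nonincreasing and at least $f^*$. If no point satisfying \eqref{goal} is reported in $N$ iterations, then at most $100(f(x_0)-f^*)/V\le N/2$ of them are true. This has probability at most $2^Nd^{-N/2}\le e^{-N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $d\le T^2$, apply Theorem~\ref{thm:main} with $l=\lfloor d^{3/4}\rfloor$ and $\epsilon=\epsilon_\infty\sqrt l/(C_0q^3)$. The condition on $\epsilon$ holds because $l^2\le dT$. We may take $N=\lceil200C_0^2q^6dT/l^2\rceil$, at a total cost $\mathcal O(q^6d^{1/4}T)$.

If $d>T^2$, run the algorithm without $\Step$, and with
\[
h=\epsilon_\infty/3,\qquad\tau=h/(20q^{3/2}),\qquad a=b=\lceil\log_2\sqrt T\rceil.
\]
There are no shifts, and \eqref{leaf} still holds. As in Lemma~\ref{lem:cost}, $\sum\|w\|^2\le2f(x_0)+4^bh^2\le22Th^2$. So a budget of $l=\lceil Cq^3T\rceil<d^2$ rows is not exceeded on a true iteration. Such an iteration either reports a point with $F(y)\le f(x_0)$ and $\|\nabla f(y)\|_\infty\le\epsilon_\infty$, or decreases $F$ by at least $2^{b-1}h^2\ge f(x_0)/(18\sqrt T)$. The counting argument above applies with $N=\lceil36\sqrt T\rceil$.
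\end{proof}

\section{A Matching Lower Bound}
We now prove Theorem~\ref{thm:low}. The objective has a periodic ``clock'' variable and many hidden pairs of coordinates, called keys. The clock cannot come to rest until many keys have been found. Some keys are masked by dense random vectors, and the others become visible only once a mask has been partly learned. Flat gates for hiding coordinates are used by \citet{cdhs}, and our relative-entropy estimate follows the adaptive sensing argument of \citet{acd}.

\paragraph{Construction.}
Put $\delta=3\epsilon_\infty$, $p=d-2\ge\delta^{-4}$, $M=\lfloor1/\delta\rfloor$, $K=\lceil\log_4(1/\delta)\rceil$ and $\delta_k=4^k\delta$. Asymptotic notation refers to $\delta\to0$, uniformly in $p$.

For $1\le i\le M$ and $0\le k\le K$, the key $(i,k)$ is a pair $(j,j')$ of uniform indices in $\{1,\dots,p\}$. Let $w_i\sim N(0,I_p/p)$. All these choices are independent. Set $u_i=w_i+\delta(e_j+e_{j'})$, where $(j,j')$ is the key $(i,0)$. Call the instance \emph{regular} if all key indices are distinct, and $\|w_i\|\le2$ and $\|w_i\|_\infty\le\delta^{3/2}$ for all $i$. This has probability $1-o(1)$.

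We use the following scalar functions.
\begin{itemize}
\item $\alpha:\R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\alpha'|\le2$. Put $g(z)=\int_0^z\alpha$ and $\varsigma(z)=\gamma g(z/\gamma)$, with $\gamma=1/2000$.
\item $t\ominus i$ is the representative of $t-i$ modulo $M$ in $[-M/2,M/2)$. The $M$-periodic function $B_i:\R\to[1,10]$ has $B_i'(t)=9/M-(3-|t\ominus i|)_+$.
\item $\psi_k(0)=0$ and $\psi_k'(\mu)=200\big(\min\{\mu-\delta/20,\ 2\sqrt{\delta_k}+\delta/20-\mu\}\big)_+$. Thus $0\le\psi_k\le200\delta_k$.
\end{itemize}
For $z\in\R^p$, let $c_i=\ip{u_i}{z}$. For the key $(i,k)=(j,j')$, let $g_{ik}=g(z_j/\delta)+g(z_{j'}/\delta)$. Let $\mu_{ik}=z_jz_{j'}/(z_j+z_{j'})$ if both coordinates are positive, and $\mu_{ik}=0$ otherwise. Define
\begin{align*}
\Phi(t,z)={}&-\sum_i\alpha(t\ominus i)\,\varsigma(c_i)-\delta^2\sum_i\sum_{k\ge1}\alpha\Big(\frac{t\ominus i}{2}\Big)\big(1-\alpha(c_i/\delta_k)\big)g_{ik}\\
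&-\varsigma\Big(\sum_i\sum_{k\ge0}B_i(t)\psi_k(\mu_{ik})\Big).
\end{align*}
Then $|\Phi|\le10\gamma+o(1)\le1/100$.

On a regular instance, $\nabla\Phi$ is bounded and Lipschitz on $\{\|z\|\le2\}$, with absolute constants. Indeed, the first two sums involve at most eight values of $i$ at a time, and $\sum_k\delta/\delta_k\le2$. In the third sum, the terms use disjoint pairs of coordinates. They satisfy $\psi_k\le100\mu^2$, $\psi_k'\le200\mu$ and $\sum\mu_{ik}^2\le\|z\|^2$. Their Hessians are bounded because $\nabla\mu$ and $\mu\nabla^2\mu$ are bounded.

Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[1/4,1]$, vanishes outside $(1/8,2)$, and has $|\chi'|\le10$. For $s\ge0$ put $\chi_s(y)=\chi(4^{-s}\|y\|^2)$, except that $\chi_0(y)=1$ whenever $\|y\|\le1$. Call $s$ \emph{active} at $y$ if $\chi_s(y)>0$. At most two values of $s$ are active, and they are consecutive. For $x=(t_0,t_1,y)\in\R^d$, let
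\[
f(x)=2+\|y\|^2+\sum_{s\ge0}4^s\chi_s(y)\,\Phi\big(2^{-s}t_{s\bmod2},\,2^{-s}y\big),\qquad x_0=0.
\]
Then $f\ge1$ and $f(x_0)=2$. The scaling preserves second derivatives, so $\nabla f$ is $C$-Lipschitz on a regular instance. It follows that $\|\nabla f\|^2\le2Cf$, and that $r=\sqrt{2f}$ satisfies Assumption~\ref{A1} with absolute constants.

We let each query return $f(x)$ and one directional derivative. These determine both $r(x)$ and the Jacobian action.

For a query point and an active $s$, write $(t,z)=2^{-s}(t_{s\bmod2},y)$. The query \emph{touches} a key if, for some active $s$, both of the key's coordinates in $z$ exceed $\delta/20$. It \emph{opens} the key $(i,k)$, $k\ge1$, if for some active $s$ we have $|t\ominus i|<4$ and $|c_i|>\delta_k$. Let $W$ be the sum of $\delta_k$ over all keys $(i,k)$ touched or opened during the run.

\begin{lemma}\label{lem:nonstat}
If the instance is regular and $W\le10^{-7}$, then $\|\nabla f\|_\infty\ge\delta/2$ at every query point.
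\end{lemma}
\begin{proof}
Choose $s$ with $\chi_s(y)=1$, and the corresponding $(t,z)$. If $|t\ominus i|<4$, the definition of opening and $\delta_K\ge1$ give $|c_i|\le\max\{4\delta,4W\}<\gamma$. The argument of the last $\varsigma$ in $\Phi$ is at most $2000W<\gamma$. So $\varsigma$ acts as the identity in all these places.

Call $(i,0)$ \emph{required} if $|t\ominus i|\le1$. Call $(i,k)$, $k\ge1$, required if $|t\ominus i|\le2$ and $|c_i|\ge2\delta_k$. Call a key \emph{set} if $\mu_{ik}\ge\sqrt{\delta_k}+\delta/20$, in which case $\psi_k(\mu_{ik})\ge100\delta_k$.

\emph{Case 1: all required keys are set.} We have
\[
\partial_t\Phi\ge\sum_{|t\ominus i|<2}\Big(\sum_k\psi_k(\mu_{ik})-2|c_i|\Big)-\frac{1800W}{M}-o(\delta).
\]
If $|c_i|\ge8\delta$, then $2\delta_k\le|c_i|<8\delta_k$ for some $1\le k\le K$, and that key alone outweighs $2|c_i|$. The other values of $i$, at most four, contribute at least $-64\delta$ in total. Some key $(i,0)$ is required, and contributes at least $100\delta$. Hence $\partial f/\partial t_{s\bmod2}=2^s\partial_t\Phi\ge\delta$.

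\emph{Case 2: a required key $(i,k)$ is not set.} Let $z_j$ be the smaller of its two coordinates. When $z_j>0$ we have $\mu_{ik}\ge z_j/2$ and $\partial\mu_{ik}/\partial z_j\ge1/4$. So the third term of $\Phi$ contributes at most $-25(z_j-\delta/10)_+$ to $\partial\Phi/\partial z_j$.

If $|z_j|\le\delta$, a further $-\delta$ comes from the first term when $k=0$, and from the second when $k\ge1$. All other contributions of $\partial\Phi/\partial z_j$, including those from the other active shell, are nonpositive up to $\mathcal O(\delta^{3/2})$. Differentiating $\|y\|^2$ and the cut-offs gives $\lambda y_j$, with $\lambda\in[1,3]$. Therefore
\[
2^{-s}\frac{\partial f}{\partial y_j}\le\lambda z_j-25(z_j-\delta/10)_+-\delta\mathbf 1_{\{|z_j|\le\delta\}}+o(\delta)\le-\delta/2,
\]
as one checks on the ranges $z_j<-\delta$, $|z_j|\le\delta$ and $z_j>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
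Fix the algorithm's random seed, and let it make $N\le\theta^3\delta^{-3}$ queries, for a small absolute constant $\theta$. We show that $\E W\le C\theta$.

A query at $y$, whose direction has $y$-component $v$, depends on the vectors $u_i$ only through $\ip{u_i}{y}$ and $\ip{u_i}{v}$, for the at most $16$ indices with $|t\ominus i|<4$ in an active shell. We reveal these \emph{measurements} to the algorithm. If $m_i$ measurements of $u_i$ are made in the run, then $\sum_im_i\le32N$.

In an active shell $\|z\|^2\le2$. So a query can touch only keys lying in a known set of at most $800\delta^{-2}$ coordinates. A fixed list of $N$ queries therefore touches an independent uniform key with probability at most
\[
\pi=N\big(800/(\delta^2p)\big)^2\le C\theta^3\delta .
\]

\emph{Opened keys.} Let $P_i$ project onto the span of the vectors used to measure $u_i$. Condition on all keys, and orthonormalise these vectors in order. Each new measurement of $w_i$ is then $N(0,1/p)$ given the past. Thus $\E\sum_i\|P_iw_i\|^2\le32N/p$.

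A measured value with $|c_i|>4\delta$ satisfies $|c_i|\le\sqrt2(\|P_iw_i\|+2\delta)$, and hence $|c_i|\le5\|P_iw_i\|$. For the largest such value, the keys $(i,k)$ opened in the run have total weight at most $2|c_i|\le c_i^2/(2\delta)$. The expected weight of all opened keys is therefore at most $CN/(\delta p)\le C\theta^3$.

\emph{Keys with $k\ge1$ that are touched but never opened.} Delete the terms of $\Phi$ belonging to such a key. The resulting run is independent of that key. Its queries agree with the real ones up to and including the first that touches or opens the key. So the event has probability at most $\pi$. The expected weight of these keys is at most $\pi M\sum_k\delta_k\le C\theta^3$.

\emph{Keys with $k=0$.} Let $m=\lfloor\theta^2\delta^{-2}\rfloor$. At most $32N/m$ indices have $m_i>m$, and their keys $(i,0)$ have total weight at most $C\theta$.

Fix $i$, and condition on everything except $w_i$ and the key $(i,0)=(j,j')$. Delete the term $\psi_0(\mu_{i0})$, and stop the run before it exceeds $m$ measurements of $u_i$. If the real run touches $(i,0)$ and has $m_i\le m$, then the modified run touches it too.

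The modified run depends on $(w_i,j,j')$ only through measurements of $u_i$. We may take these along adaptively chosen orthonormal vectors $a_1,\dots,a_m$, padding if necessary. Let $\mathbb P_{jj'}$ be the law of these measurements, and let $\mathbb P_0$ be their law when $u_i=w_i$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{jj'})=\frac{p\delta^2}{2}\,\E_0\sum_{\nu=1}^m(a_{\nu,j}+a_{\nu,j'})^2.
\]
The average of this over $(j,j')$ is at most $2m\delta^2\le2\theta^2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\theta$. Under $\mathbb P_0$ the queries are independent of $(j,j')$. So the modified run touches the key with probability at most $\pi+\theta$, and these keys have expected weight at most $\delta M(\pi+\theta)\le C\theta$.

Thus $\E W\le C\theta$. For small $\theta$ and $\delta$, Markov's inequality shows that, with probability at least $0.9$, the instance is regular and $W\le10^{-7}$. Averaging over the seed, some fixed regular instance has $W\le10^{-7}$ with probability at least $0.9$. Lemma~\ref{lem:nonstat} completes the proof, since $\delta/2>\epsilon_\infty$.
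\end{proof}

\section{Conclusions}
At the order of cost of R-SGN, and under the same smoothness assumption, GR-SGN keeps the Euclidean guarantee and adds a much smaller bound on each partial derivative. In the maximum norm, the dimension factor multiplying $\epsilon^{-2}$ drops from $d$ to $d^{1/4}$, up to logarithms, and this exponent is optimal.

The result has some limits. The method uses Gaussian sketches and, unlike R-SGN, takes the tolerance and a smoothness bound as inputs. The constants and logarithms have not been optimised, and we make no claim about practical performance. The bounds match for $d\ge\epsilon_\infty^{-4}$; the exact complexity in much smaller dimensions is left open.

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et al.(2013)]{acd} E.~Arias-Castro, E.~J. Cand\`es and M.~A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
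\bibitem[Asi et al.(2021)]{asi} H.~Asi, V.~Feldman, T.~Koren and K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem[Bellavia et al.(2025)]{bmm} S.~Bellavia, G.~Malaspina and B.~Morini. A variable dimension sketching strategy for nonlinear least-squares. arXiv:2506.03965, 2025.
\bibitem[Blackwell(1956)]{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem[Bobkov and G\"otze(1999)]{bg} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem[Carmon et al.(2020)]{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Cartis et al.(2022a)]{cfs-a} C.~Cartis, J.~Fowkes and Z.~Shao. A randomised subspace Gauss-Newton method for nonlinear least-squares. arXiv:2211.05727, 2022.
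\bibitem[Cartis et al.(2022b)]{cfs-b} C.~Cartis, J.~Fowkes and Z.~Shao. Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares. arXiv:2211.09873, 2022.
\bibitem[Cartis and Roberts(2023)]{cr23} C.~Cartis and L.~Roberts. Scalable subspace methods for derivative-free nonlinear least-squares optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[Cartis and Roberts(2026)]{cr26} C.~Cartis and L.~Roberts. A note on the complexity of random subspace model-based methods for derivative-free optimization. arXiv:2608.17307, 2026.
\bibitem[Charikar et al.(2002)]{ccf} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[Chaudhry et al.(2026)]{css} A.~Chaudhry, K.~Scheinberg and S.~Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.
\bibitem[Fang et al.(2018)]{fang} C.~Fang, C.~J. Li, Z.~Lin and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
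\bibitem[Foret et al.(2021)]{foret} P.~Foret, A.~Kleiner, H.~Mobahi and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
\bibitem[Ivkin et al.(2019)]{ivkin} N.~Ivkin, D.~Rothchild, E.~Ullah, V.~Braverman, I.~Stoica and R.~Arora. Communication-efficient distributed SGD with sketching. \emph{NeurIPS}, 2019.
\bibitem[Nesterov and Spokoiny(2017)]{ns} Yu.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
\bibitem[Nutini et al.(2015)]{nutini} J.~Nutini, M.~Schmidt, I.~Laradji, M.~Friedlander and H.~Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. \emph{ICML}, 2015.
\bibitem[Peng et al.(2026)]{ptj} Y.~Peng, Z.~Tang and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
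\bibitem[Shao et al.(2022)]{ssa} W.~Shao, F.~Sivrikaya and S.~Albayrak. Adaptive stochastic optimisation of nonconvex composite objectives. arXiv preprint, 2022.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Wang et al.(2018)]{wang} Y.~Wang, S.~Du, S.~Balakrishnan and A.~Singh. Stochastic zeroth-order optimization in high dimensions. \emph{AISTATS}, 2018.
\bibitem[Xia and Yuan(2026)]{xy} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\end{thebibliography}

\end{document}
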